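# Determinacy under Bag Semantics. The Case of Arbitrary Unary Views.

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of views determines a query if databases that agree on the views always agree on the query. Under bag semantics, agreeing means returning each tuple the same number of times. Kwiecień, Marcinkowski and Ostropolski-Nalewaja proved that this is decidable when the views and the query are boolean conjunctive queries. They noted that their method does not appear to cope with free variables.

We prove that the problem is decidable, and NP-complete, for all conjunctive views with at most one free variable, connected or not. More generally, the views may have any arity, provided that no two free variables lie in the same connected component. The query may be any union of conjunctive queries. For such views we also confirm the conjecture that bag determinacy implies set determinacy. Throughout, databases are finite sets of facts and queries contain no constants.

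The decision procedure is a linear span test. To prove it complete, we construct two finite databases whose homomorphism counts differ by exactly prescribed factors at every element.

## 1. Introduction

### 1.1 The context

We begin with the notion to be studied.

**Definition 1.** A finite set $V_0$ of queries, called *views*, *determines* a query $q$ if for all finite structures $D,D'$
$$\big(v(D)=v(D')\text{ for every }v\in V_0\big)\ \Longrightarrow\ q(D)=q(D').$$
We write $V_0\xrightarrow{bag}q$ when the answers are compared as multisets, and $V_0\xrightarrow{set}q$ when they are compared as sets.

Under set semantics, determinacy of conjunctive queries (CQs) is undecidable [5]. It becomes decidable when the views are unary, that is, when they have one free variable [3, 4].

Bag semantics, whose study was urged by Chaudhuri and Vardi [2], is less well understood. Even CQ containment was shown undecidable only recently [6, 7]. Bag determinacy was first considered in [1]. The main theorem there says that it is decidable if the query and all the views are boolean CQs. The same paper settles path queries, and proves undecidability for boolean unions of CQs (UCQs). It asks what happens for CQs with free variables, and conjectures that for CQs bag determinacy implies set determinacy.

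### 1.2 Our contribution (and what is left)

We answer both questions for the following class of views.

**Definition 2.** A CQ is *separated* if each connected component of its body contains at most one free variable.

Every boolean CQ and every unary CQ is separated. So is every cartesian product of such queries.

A boolean view returns one number, whereas a unary view returns a number for each element of the database. If the view is disconnected, all these numbers share an unknown common factor. Other views may or may not reveal that factor.

**Example 3.** Consider the views
$$v_1(x)=\exists y\,E(x,y),\qquad v_2(x)=\exists y\,E(y,x),\qquad v_3(x)=\exists y,z,s\;E(x,y),E(y,z),A(s)$$
and the query $q=\exists x,y,z,s,s'\;E(x,y),E(y,z),A(s),A(s')$.

Let $P$ be the number of $E$-walks of length two. Then $P=\sum_a v_1[a]v_2[a]$ and $\sum_a v_3[a]=P\,|A|$. Hence the three views determine $q=P\,|A|^2$.

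The views $v_1,v_3$ alone do not. Let $D$ and $D'$ both have the edges $b\to c$, $b'\to c$ and $b'\to c'$. In $D$ add $a\to b$ and let $|A|=2$. In $D'$ add $a\to b'$ and let $|A|=1$. The two views agree, but $q(D)=4$ and $q(D')=2$.

In this counterexample the change of $|A|$ is compensated at each element separately, while all out-degrees stay fixed. Finding such compensations in general is the main difficulty of the paper. Our main result is:

**Theorem 1.** *The problem whether $V_0\xrightarrow{bag}q$, for a finite set $V_0$ of separated CQs and a UCQ $q$ of any arity, is NP-complete. It is NP-hard already for boolean CQs over one binary relation.*

This extends the main theorem of [1] on the side of the views and on the side of the query. It also gives the exact complexity of the boolean case, for which [1] offers a $\Sigma_2^p$ estimate. Theorem 1 follows from an explicit characterisation of determinacy (Lemma 8), which also yields:

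**Theorem 2.** *If $V_0$ is a finite set of separated CQs, $q$ is a UCQ and $V_0\xrightarrow{bag}q$, then $V_0\xrightarrow{set}q$.*

**What is left.** Unions cannot be admitted in the views, since both theorems would then fail [1]. We claim nothing about views with two free variables in one component. In particular, the result of [1] on path queries is not a special case of ours.

### 1.3 The tools. And related work.

The closest work is [1], and we take three ideas from it. Views that do not map to $q$ are discarded. Queries are represented by vectors that count their components. A vector $z$ orthogonal to the views is turned into a counterexample in which the counts differ by factors $t^{z_i}$.

In the boolean case finitely many counts have to be adjusted, and this can be done by changing the multiplicities in a disjoint union. With unary views, every element we add brings equations of its own, and all of them must hold exactly. Sections 4–8 deal with this.

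Several ingredients there are classical. We use Lovász's nonsingularity argument [8] and the multiplication of rooted structures by gluing [9]. Blow-ups were used to obtain an open set of subgraph densities by Erdős, Lovász and Spencer [10]. Assembling a graph from small pieces with prescribed incidences is the idea of the configuration model of Karrer and Newman [11]. Bordenave and Coste [12] study the related problem of prescribing neighbourhoods in the universal cover. Covers without short cycles are a standard tool, see for example [13], and so are digit expansions whose base is an integer matrix. We prove the forms of these facts that we need.

## 2. Preliminaries

### 2.1 Database theory notions

A *structure* $S$ over a finite relational schema consists of a finite domain and a set of atoms. We write $|S|$ for the number of its elements. An element need not occur in any atom, so two structures that are being compared can be assumed to have the same domain. We write $S\to S'$ if there is a homomorphism, and $\hom(S,S')$ for the number of homomorphisms.

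CQs contain no constants or equalities. Every variable occurs in an atom, and the free variables are pairwise distinct. We identify a CQ with its body. The multiplicity $v(D)[\bar a]$ is the number of homomorphisms from $v$ to $D$ that send the free variables to $\bar a$. The answer to a UCQ is the sum of the answers to its disjuncts. For the direct product of structures we have
$$v(D\times E)[(\bar a,\bar e)]=v(D)[\bar a]\cdot v(E)[\bar e].$$

### 2.2 Graph theoretic tools

Connectivity and distance refer to the Gaifman graph, in which two elements are adjacent if they occur in a common atom. A *loop* at $y$ is an atom $R(y,\dots,y)$, and we identify it with the symbol $R$. Unary atoms are loops.

A *rooted structure* $T=(w,y)$ is a connected structure $w$ with a distinguished element $y$. Homomorphisms between rooted structures preserve roots. Let $T(D,a)$ be the number of homomorphisms $w\to D$ sending $y$ to $a$, and let $\mathrm{lp}(T)$ be the set of loops at the root.

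A *branch* is a rooted structure with no loop at the root, whose Gaifman graph is nonempty and connected after the root is removed. Every rooted $T$ consists of $\mathrm{lp}(T)$ and of some branches glued at the root. Let $\vec T(r)$ be the number of its branches isomorphic to $r$. Writing $[\cdot]$ for the truth value of a condition, we have
$$T(D,a)=[\text{all loops from }\mathrm{lp}(T)\text{ hold at }a]\cdot\prod_r r(D,a)^{\vec T(r)}.\tag{1}$$

A *block* is a connected loop-free structure with at least two elements and no cut vertex. Apart from its loops, a connected structure is a tree-like union of blocks. In a branch, the root $y$ lies in exactly one block $F$. So the branch arises from $F$ by attaching a rooted structure $T_x$ at each $x\ne y$.

**Lemma 4 (Lovász [8]).** *Let $\mathcal X$ be a finite set of pairwise non-isomorphic structures, possibly with roots or with labels on elements, which homomorphisms must preserve. Suppose that the image of every homomorphism between members of $\mathcal X$ is isomorphic to a member. Then the matrix $(\hom(S,P))_{S,P\in\mathcal X}$ is nonsingular.*

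*Proof.* Factoring a homomorphism through its image gives $\hom(S,P)=\sum_{I\in\mathcal X}\mathrm{sur}(S,I)\,\mathrm{inj}(I,P)/\mathrm{aut}(I)$. Here $\mathrm{sur}$ counts homomorphisms surjective on elements and atoms, $\mathrm{inj}$ counts injective ones, and $\mathrm{aut}$ counts automorphisms. Order $\mathcal X$ by the total number of elements and atoms. Then $\mathrm{sur}$ and $\mathrm{inj}$ are triangular matrices with positive diagonals. ∎

### 2.3 A simplification

**Lemma 5.** *It suffices to prove Theorems 1 and 2 when $q$ is a nonempty boolean CQ and the schema has no nullary symbols.*

The proof is in Appendix A.

## 3. Separated views. The Main Lemma.

From now on we fix a set $V_0$ of separated CQs, and a query $q$ as in Lemma 5. A component of a view is either boolean, or is a rooted structure whose root is its free variable. In sets of structures, isomorphic members are identified.

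**Definition 6.** Let $k\ge2$ be the least number that bounds the number of elements of every component of $q$ and of the views. Let

- $V=\{v\in V_0: v\to q\}$, where the free variables may be mapped anywhere;
- $U$ be the set of rooted components of views from $V$;
- $W$ be the set of connected structures $w$ with $|w|\le2k$ and $w\to q$.

For a rooted $T$ put $U(T)=\{u\in U:u\to T\}$.

Consider the rational vector space with basis vectors $e_u$ for $u\in U$ and $e_w$ for $w\in W$. For $v\in V\cup\{q\}$, let $\llbracket v\rrbracket$ be the sum of the basis vectors of the components of $v$, counted with multiplicity.

**Definition 7.** Let $K$ be the span of the vectors $\llbracket v\rrbracket$, for $v\in V$, and of the following vectors, in which the $\alpha_u$ are rational.

- **(L)** $\sum_{u\in U(T)}\alpha_ue_u$, where $T$ is a component of $q$ with any root, and $\sum_u\alpha_u\vec u=0$.
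- **(S)** $e_w-\sum_{u\in U(T)}\alpha_ue_u$, where $T=(w,y)$ with $w\in W$, and
$$\vec T=\sum_u\alpha_u\vec u,\qquad \mathrm{lp}(T)=\bigcup_{u\in U(T)}\mathrm{lp}(u).$$

A vector (L) records an identity that holds locally, at one element of the database. A vector (S) records that $w$ can be counted by summing a product of powers of members of $U$ over all elements. Here is our **Main Lemma**:

**Lemma 8.** *$V_0\xrightarrow{bag}q$ if and only if $\llbracket q\rrbracket\in K$.*

The space $K$ is computable, so decidability follows at once. The easier direction (⇐) is proved in Appendix B, together with Theorem 2. The complexity bounds are in Appendix C. Sections 4–8 prove (⇒).

**Example 9.** In Example 3, let $w$ be the path with two edges, and let $u$ be $w$ rooted at its first element. Then $\llbracket v_3\rrbracket=e_u+e_A$ and $\llbracket q\rrbracket=e_w+2e_A$. Rooting $w$ at its first and at its middle element gives the vectors $s_1=e_w-e_u$ and $s_2=e_w-e_{v_1}-e_{v_2}$ of kind (S). Indeed,
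$$\llbracket q\rrbracket=2\llbracket v_3\rrbracket-\llbracket v_1\rrbracket-\llbracket v_2\rrbracket+2s_1-s_2.$$

If all the views are boolean, then $U=\emptyset$, and Lemma 8 becomes the criterion of [1].

## 4. Proof of Lemma 8 (⇒). Part 1.

We show that (L) and (S) are the only obstacles to rescaling the counts.

**Lemma 10.** *Let $z$ be an integer vector orthogonal to all vectors (L) and (S). There are $t>1$ and structures $D,D'$ with a common domain such that:*

- **(A)** *$u(D',a)=t^{z_u}u(D,a)$ for all $u\in U$ and all elements $a$;*
- **(B)** *$w(D')=t^{z_w}w(D)>0$ for all $w\in W$ with $|w|\le k$;*
- **(C)** *every connected structure with at most $k$ elements that maps to $D$ or $D'$ also maps to $q$.*

Lemma 10 implies (⇒). If $\llbracket q\rrbracket\notin K$, take an integer $z$ orthogonal to $K$ but not to $\llbracket q\rrbracket$. By (A) and (B), passing from $D$ to $D'$ multiplies the answer to each $v\in V\cup\{q\}$ by $t^{\langle z,\llbracket v\rrbracket\rangle}$. So the views from $V$ agree and $q$ does not. Each remaining view has a component that does not map to $q$, so by (C) it is empty on both structures.

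To prove Lemma 10, we describe structures by finitely many numbers, adjust these numbers by solving linear equations, and then turn them into actual structures. This section introduces the descriptions and states the lemmas we need about them.

### 4.1 Types

Types record which counts are nonzero.

**Definition 11.** The *type* $\mathrm{tp}(G,a)$ is the set of rooted structures $T$ with $|T|\le k$ and $T(G,a)>0$. A structure is *tame* if the type of each of its elements is contained in the type of some element of $q$.

Let $\Theta$ be the finite set of types of elements of tame structures. For $\tau\in\Theta$, let $\mathrm{lp}(\tau)$ be the set of loops that hold at an element of type $\tau$.

A *typing* of a structure $S$ is a map $x\mapsto\mathrm{tp}(G,h(x))$, where $G$ is tame and $h:S\to G$ is a homomorphism. A *typed structure* is a structure together with a typing. We mark typed structures with a hat.

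A rooted structure is *small* if it has at most $2k$ elements and each of its branches has at most $k$.

**Lemma 12.**

1. *A typing of $S$, composed with a homomorphism $S'\to S$, is a typing of $S'$. A typing $\theta$ remains one after a loop from $\mathrm{lp}(\theta(x))$ is added at $x$.*
2. *Let $S$ be the union of $S_1$ and $S_2$, which share exactly one element. A map is a typing of $S$ iff its restrictions are typings of $S_1$ and $S_2$.*
3. *A branch with at most $k$ elements has a typing with root type $\tau$ iff it belongs to $\tau$. If $(w,y)$ is small and has a typing, then $w\in W$.*

**Lemma 13.** *Let $w$ be connected and have a typing. Then $\theta_0(y)=\mathrm{tp}(w,y)$ is a typing, and $\theta_0(y)\subseteq\theta(y)$ for all typings $\theta$ and all $y$. Moreover, the following functions on the set of typings of $w$ are linearly independent:*

- *the constant $1$;*
- *the functions $\theta\mapsto[\theta(y)=\tau]$, for all $y$ and all $\tau\ne\theta_0(y)$ that some typing assigns to $y$.*

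Both lemmas are proved in Appendix D.

### 4.2 Profiles

For $\tau\in\Theta$, let $\mathcal T_\tau$ be the set of small typed rooted structures with root type $\tau$. Let $\mathcal R_\tau\subseteq\mathcal T_\tau$ be the set of branches among them. A profile lists the counts at a single element.

**Definition 14.** A *$\tau$-profile* is a pair $\pi=(p,\Lambda)$, where $p\in\mathbb Q^{\mathcal R_\tau}$ and $\Lambda\subseteq\mathrm{lp}(\tau)$. For $\hat T\in\mathcal T_\tau$ put
$$\hat T(\pi)=[\mathrm{lp}(\hat T)\subseteq\Lambda]\prod_{\hat r}p(\hat r),$$
where $\hat r$ runs over the branches of $\hat T$, with multiplicity. Let $\mathrm{mon}(\pi)=(\hat T(\pi))_{\hat T\in\mathcal T_\tau}$.

For $d\in\mathbb Q^{\mathcal T_\tau}$ and an untyped small $T$, let $d\langle T\rangle=\sum_\theta d(T,\theta)$. The sum is over the typings of $T$ with root type $\tau$. Put $T(\pi)=\mathrm{mon}(\pi)\langle T\rangle$.

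Two $\tau$-profiles $\pi,\pi'$ are *similar* if $u(\pi)=u(\pi')$ for all $u\in U$.

By Lemma 12 the branches of $T$ can be typed independently. Therefore
$$T(\pi)=[\mathrm{lp}(T)\subseteq\Lambda]\prod_r\ell_r(p)^{\vec T(r)},\qquad\text{where }\ \ell_r(p)=\sum_\theta p(r,\theta).\tag{2}$$
The linear forms $\ell_r$ use pairwise disjoint sets of variables, and $\ell_r\neq0$ iff $r\in\tau$.

Let $U(\tau,\Lambda)=\{u\in U\cap\tau:\mathrm{lp}(u)\subseteq\Lambda\}$. If $p$ is positive, these are exactly the $u\in U$ with $u(p,\Lambda)\ne0$. A small $T$ with $\mathrm{lp}(T)=\Lambda$ is *$\tau$-spanned* if
$$\Lambda=\bigcup_{u\in U(\tau,\Lambda)}\mathrm{lp}(u)\qquad\text{and}\qquad\vec T\in\mathrm{span}\{\vec u:u\in U(\tau,\Lambda)\}.$$
For $T=(w,y)$ and $\tau=\mathrm{tp}(w,y)$ we have $U(\tau,\Lambda)=U(T)$, so this is the condition in (S).

**Lemma 15.** *Let $O$ be a nonempty open set of positive vectors in $\mathbb R^{\mathcal R_\tau}$. Let $d\in\mathbb Q^{\mathcal T_\tau}$ satisfy $d\langle T\rangle=0$ for all $\tau$-spanned $T$. Then $d$ is a rational linear combination of vectors $\mathrm{mon}(\pi)-\mathrm{mon}(\pi')$, where $\pi,\pi'$ are similar $\tau$-profiles whose vectors lie in $O$.*

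### 4.3 Blueprints and plans

**Definition 16.** A *palette* is a finite set $B$ of *classes*. Each class $b$ has a type $\tau_b\in\Theta$ and a set of loops $\Lambda_b\subseteq\mathrm{lp}(\tau_b)$. A *colouring* of a structure is a map $c$ from its domain to $B$ such that $x\mapsto\tau_{c(x)}$ is a typing.

A *blueprint* is a pair $(m,\omega)$. Here $m$ gives each class a *mass* $m_b\ge0$, and $\omega$ assigns a number to each isomorphism type of coloured block with at most $k$ elements.

For a small typed $\hat T=(w,y,\theta)$ and a class $b$ of type $\theta(y)$, a blueprint predicts the count
$$f(\hat T,b)=\sum_c\ \prod_{x\ne y}m_{c(x)}\prod_{F\text{ a block of }w}\omega(F,c|_F).\tag{3}$$
The sum is over the colourings $c$ that induce $\theta$, have $c(y)=b$, and are such that every loop of $w$ at any $x$ belongs to $\Lambda_{c(x)}$.

The *profile of $b$* is $\pi_b=(p_b,\Lambda_b)$, where $p_b(\hat r)=f(\hat r,b)$. Factoring (3) at the root gives $f(\hat T,b)=\hat T(\pi_b)$. If a branch $\hat r$ arises from a typed block $\hat F$ with root $y$ by attaching $\hat T_x$ at each $x\ne y$, then
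$$p_b(\hat r)=\sum_{c}\omega(F,c)\prod_{x\ne y}m_{c(x)}\,\hat T_x(\pi_{c(x)}).\tag{4}$$
Here $c$ ranges over the colourings of $F$ that induce its typing and have $c(y)=b$.

Not every blueprint describes a structure, but an open set of them does, up to scaling. Let $\mathcal P$ be the set of connected loop-free coloured structures with between $2$ and $k$ elements. Their homomorphisms are required to preserve colours. By Lemmas 4 and 12(1), the matrix
$$Y=(\hom(S,P))_{S,P\in\mathcal P}$$
is nonsingular. Let $\Omega$ consist of the restrictions to blocks of the vectors $Y\nu$, where $\nu$ is a positive real vector.

The set $\Omega$ is nonempty, open and convex, and its members are positive. Each rational $\omega\in\Omega$ comes from a rational positive $\nu$, because rational points are dense in a rational affine subspace.

**Lemma 17.** *Let $(m,\omega)$ and $(m',\omega')$ be rational blueprints over one palette, with positive masses and with $\omega,\omega'\in\Omega$. There are structures $D,D'$ and positive numbers $n$ and $\lambda_w$ with the following properties. The domain of $D$ is partitioned into sets $D_b$ of size $nm_b$, and*
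$$T(D,a)=\lambda_w\,T(\pi_b)\qquad\text{for all }a\in D_b\text{ and all rooted }T=(w,y)\text{ with }|w|\le k.$$
*The same holds for $D'$ and $(m',\omega')$, with the same $n$ and $\lambda_w$.*

We would like to choose the profiles first and find $\omega$ afterwards.

**Definition 18.** A *plan* $(m,p)$ gives each class $b$ a rational mass $m_b$ and a $\tau_b$-profile $\pi_b=(p_b,\Lambda_b)$. Its *moments* are the numbers
$$M(\hat T)=\sum_{b:\,\tau_b=\tau}m_b\,\hat T(\pi_b),\qquad \hat T\in\mathcal T_\tau.$$
The plan is *balanced* if any two small typed structures that differ only in the choice of the root have equal moments.

By (3), the plan of a rational blueprint is balanced. Near a suitable point, the converse holds too.

**Lemma 19.** *For every $N\geq1$ there are a palette, divided into old and new classes, a balanced plan $(m^0,p^0)$, and $\varepsilon>0$, such that:*

1. *Old classes have mass $1$ and new classes have mass $0$. All coordinates of $p^0$ exceed $\varepsilon$.*
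2. *For each $\tau$, the vectors $\mathrm{mon}(\pi_b^0)$ of the old classes of type $\tau$ span $\mathbb Q^{\mathcal T_\tau}$.*
3. *For each $\tau$ and each $\Lambda\subseteq\mathrm{lp}(\tau)$, there are $2N$ new classes with type $\tau$ and loops $\Lambda$. All new classes of type $\tau$ have the same vector $p_b^0$, denoted $p_\tau$.*
4. *Every balanced plan with positive masses, whose coordinates differ from those of $(m^0,p^0)$ by less than $\varepsilon$, is the plan of a rational blueprint with $\omega\in\Omega$.*

Lemmas 15, 17 and 19 are proved in Sections 5, 6 and 7, respectively. Section 8 derives Lemma 10 from them.

## 5. Proof of Lemma 15

Let $g$ be a rational linear functional that vanishes on all the differences in the statement. By duality, it suffices to show that $g$ is a combination of the functionals $d\mapsto d\langle T\rangle$ with $T$ $\tau$-spanned.

These functionals vanish on the differences themselves. To see this, let $T$ be $\tau$-spanned, with $\Lambda_0=\mathrm{lp}(T)$ and $\vec T=\sum\alpha_u\vec u$ over $u\in U(\tau,\Lambda_0)$. Take $\pi=(p,\Lambda)$ with $p$ positive. Then $\Lambda_0\subseteq\Lambda$ iff all these $u(\pi)$ are positive. In that case $T(\pi)=\prod u(\pi)^{\alpha_u}$ by (2), and otherwise $T(\pi)=0$. So $T(\pi)$ depends only on the numbers $u(\pi)$.

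Group the coordinates of $g$ by the loops at the root:
$$g(\mathrm{mon}(p,\Lambda))=\sum_{\Lambda'\subseteq\Lambda}g_{\Lambda'}(p).$$
Each $g_{\Lambda'}$ is a polynomial. Distinct typed structures with the same root loops give distinct monomials, so the polynomials determine $g$. If $g\neq0$, choose an inclusion-minimal $\Lambda$ with $g_\Lambda\ne0$. Then $g(\mathrm{mon}(p,\Lambda))=g_\Lambda(p)$. We make three observations.

First, let $\Lambda^*$ be the union of the sets $\mathrm{lp}(u)$ for $u\in U(\tau,\Lambda)$. The profiles $(p,\Lambda)$ and $(p,\Lambda^*)$ are similar. If $\Lambda^*\ne\Lambda$, then $g_\Lambda$ vanishes on the rational points of $O$ by minimality, which is impossible. So $\Lambda^*=\Lambda$.

Second, a small rational translation of $p$ that preserves all the $\ell_r(p)$ gives a similar profile. Hence $g_\Lambda$ is a polynomial in the linearly independent forms $\ell_r$, $r\in\tau$.

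Third, let $\eta$ be an integer vector orthogonal to $\vec u$ for all $u\in U(\tau,\Lambda)$. Multiplying every $p(r,\theta)$ by $t^{\eta(r)}$, for a rational $t$ close to $1$, gives a similar profile. Hence every monomial $\prod_r\ell_r^{\,j(r)}$ of $g_\Lambda$ satisfies $\langle\eta,j\rangle=0$. As $\eta$ was arbitrary, $j$ lies in the span of these $\vec u$.

For such a monomial, let $T$ have root loops $\Lambda$ and $\vec T=j$. Different vectors $j$ expand into disjoint sets of monomials in $p$. So the typed versions of $T$ occur in $g$, and $T$ is small. Thus $T$ is $\tau$-spanned.

Subtracting multiples of the functionals of these $T$ makes $g_\Lambda$ zero and leaves the other $g_{\Lambda'}$ unchanged. After finitely many repetitions we reach $g=0$. ∎

## 6. Proof of Lemma 17

Multiplying all masses by $\mu$ multiplies (3) by $\mu^{|w|-1}$, which can be absorbed into $\lambda_w$. So assume that the masses of both blueprints are integers. We describe the construction for $(m,\omega)$, and choose its parameters so that they also serve for $(m',\omega')$.

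In Steps 1–3 every structure $S$ carries a *labelling* $c$ by classes, not necessarily a colouring, and homomorphisms preserve it. Put $m^S=\prod_{x\in S}m_{c(x)}$.

**Step 1. Gluing pieces together.** The blow-up $P[\sigma]$ has $\sigma m_{c(x)}$ copies of each element $x$ of $P$. A tuple of copies forms an atom iff the tuple of their originals does. Thus
$$\hom(S,P[\sigma])=\sigma^{|S|}m^S\hom(S,P).$$

Fix $s\geq 1$ and a finite multiset of *ordinary layers* $(P,\sigma)$, where $P\in\mathcal P$ and $\sigma$ divides $s$. Add one *loop layer* $(P_b,s)$ for each class $b$, where $P_b$ is a single element of class $b$ with the loops $\Lambda_b$.

Start with $n=s$ and disjoint sets $D_b$ of size $nm_b$. For each layer $(P,\sigma)$ take $n/\sigma$ copies of $P[\sigma]$, called *pieces*. For each $x\in P$, these pieces contain $nm_{c(x)}$ copies of $x$ in total. Match these copies bijectively with $D_{c(x)}$. This defines a bipartite incidence multigraph between the pieces and $\bigcup_b D_b$, with one edge for each element of each piece.

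A $j$-fold cover of this multigraph is an arrangement of the same kind, with $n$ replaced by $jn$. Choose a cover of girth greater than $5k$.

Such a cover exists because the girth can be doubled repeatedly. For a multigraph with edge set $E$, take the cover with fibre $\mathbb Z_2^E$ in which each edge flips its own coordinate. A cycle of the cover projects to a closed non-backtracking walk. The edges of this walk contain a cycle, and each of them is used an even number of times.

Let $\Pi$ be the disjoint union of the pieces. Let $D$ be the structure on $\bigcup_bD_b$ obtained by placing each piece according to the incidences.

Up to distance $k$ from any element, $D$ is a tree of pieces. Every element of class $b$ occurs exactly once as a copy of $x$, for each layer and each element $x$ of class $b$ in that layer. Copies of $x$ within one piece are interchangeable. So the tree depends only on $b$, and we obtain:

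- **(a)** An element of $D_b$ has exactly the loops $\Lambda_b$. For a rooted structure with at most $k$ elements, the number of homomorphisms at this element depends only on $b$. So does the number of injective ones.
- **(b)** If a connected structure with at most $k$ elements maps to $D$, its labelling is a colouring. This follows from Lemma 12, since the pieces are coloured.
- **(c)** Each block with at most $k$ elements that is contained in $D$ lies in exactly one piece.

**Step 2. Counting.** For $S\in\mathcal P$ let
$$e(S)=\sum_{(P,\sigma)\text{ ordinary}}\sigma^{|S|-1}\hom(S,P).$$
Put $e(S)=0$ for $S\notin\mathcal P$. Every connected $S$ with at most $k$ elements and at least one atom satisfies
$$\hom(S,\Pi)=n\,m^S\big(e(S)+\kappa_S\,s^{|S|-1}\big),\tag{5}$$
where $\kappa_S\in\{0,1\}$ tells whether $S$ maps to some $P_b$.

Give the variable $e(S)$ weight $|S|-1$, and the variable $s$ weight $1$. Say that a quantity has *order $j$* if it equals $n$ times a rational polynomial in $e$ and $s$ whose monomials have weight at most $j$. The polynomial may depend on the masses, but not on the layers, $s$ or $n$.

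By (5) and Möbius inversion over the quotients of $S$, the number $\mathrm{inj}(S,\Pi)$ has order $|S|-1$ for each such $S$.

*Claim.* For connected $S$ with $|S|\le k$, the number $\mathrm{inj}(S,D)$ has order $|S|-1$.

We use induction on $|S|$. By (a), the loops of $S$ either make the count zero or can be deleted. If $|S|=1$, the count is then $nm_b$. If $S$ is a block, it equals $\mathrm{inj}(S,\Pi)$ by (c).

Otherwise $S=S_1\cup S_2$, where $S_1,S_2$ are smaller, connected, and share one element, of class $b$ say. By (a), the number of homomorphisms $S\to D$ that are injective on both parts is
$$\mathrm{inj}(S_1,D)\,\mathrm{inj}(S_2,D)/(nm_b).$$
This has order $|S|-1$. It is the sum of $\mathrm{inj}(S,D)$ and of injective counts of some proper quotients of $S$. The Claim follows.

Now let $F\in\mathcal P$ be a block. Its injective counts in $D$ and in $\Pi$ agree. So $\hom(F,D)-\hom(F,\Pi)$ is a signed sum of injective counts of proper quotients, and has order $|F|-2$. Therefore
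$$\hom(F,D)=n\,m^F\big(e(F)+\kappa_Fs^{|F|-1}+\Phi_F(e,s)\big),\tag{6}$$
where $\Phi_F$ is a rational polynomial of weight at most $|F|-2$. In particular, $\Phi_F$ involves only those $e(S)$ with $|S|<|F|$.

Without ordinary layers we have $D\cong\Pi$. Hence $\Phi_F(0,s)=0$ for all $s$, and $\Phi_F$ has no constant term.

**Step 3. Choosing the layers.** Extend $\omega$ to $\mathcal P$ by $\omega=Y\nu$, with $\nu$ positive and rational. Let $\gamma$ be a positive integer, to be chosen below. Define a target vector $e^*$ by induction on the number of elements:
$$e^*(S)=\begin{cases}\gamma s^{|S|-1}\omega(S)-\kappa_Ss^{|S|-1}-\Phi_S(e^*,s)&\text{if $S$ is a block,}\\ \gamma s^{|S|-1}\omega(S)&\text{otherwise.}\end{cases}$$
By induction, $e^*(S)$ is a rational polynomial in $\gamma$ and $s$ that is divisible by $s$. Its degree in $s$ is at most $|S|-1$, and the coefficient of $s^{|S|-1}$ differs from $\gamma\omega(S)$ by at most $1$.

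Let $\beta\ge2$ be a multiple of $|\det Y|$ times a common denominator of the coefficients of these polynomials, for both blueprints. We will take $s=\beta^J$ with $J\ge1$. Put
$$L=Y\mathbb Z^{\mathcal P},\qquad Z=\mathrm{diag}\big(\beta^{|S|-1}\big)_{S\in\mathcal P}.$$
Since $(\det Y)\mathbb Z^{\mathcal P}\subseteq L$, we have $e^*\in L$, and $ZL$ is a sublattice of $L$ of finite index.

A layer $(P,\beta^j)$ contributes to $e$ the $P$-th column of $Y$ multiplied by $Z^j$. So we need to write $e^*$ in base $Z$, with digits that are nonnegative integer combinations of the columns of $Y$.

Each coset of $ZL$ in $L$ contains such a combination, because adding the index to any coefficient does not change the coset. Fix one for each coset and call these the *digits*. Let $R$ bound their maximum norms. Dividing with remainder $J$ times gives
$$e^*=d_0+Zd_1+\dots+Z^{J-1}d_{J-1}+Z^Je_J,$$
with digits $d_j$ and with $e_J\in L$. The diagonal entries of $Z$ are at least $2$, so $\|e_J-Z^{-J}e^*\|_\infty\le R$.

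For fixed $\gamma$ and large $J$ we have $\|Z^{-J}e^*-\gamma\omega\|_\infty\le2$. Hence
$$\|e_J-\gamma Y\nu\|_\infty\le R+2.$$
The number $R$ does not depend on $\gamma$. Choose $\gamma$ so large that this inequality forces $Y^{-1}e_J$ to be positive, for both blueprints. Then choose $J$ large enough for both. As $e_J\in L$, it is a nonnegative integer combination of the columns of $Y$ too.

We have found layers with $e=e^*$. By (6),
$$\hom(F,D)=n\,m^F\lambda_F\,\omega(F),\qquad\text{where }\lambda_F=\gamma s^{|F|-1}.$$
Taking disjoint copies, we can make $n$ the same for $D$ and $D'$.

**Step 4. Conclusion.** Let $F$ be a block with at most $k$ elements, with a labelling $c$ and an element $y$. Fix $a\in D_{c(y)}$ and count the label-preserving homomorphisms $F\to D$ that send $y$ to $a$. If $c$ is a colouring, then by (a) their number is $\lambda_F\,\omega(F,c)\prod_{x\ne y}m_{c(x)}$. Otherwise it is $0$, by (b).

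For $T=(w,y)$ with $|w|\le k$, split the homomorphisms to $D$ according to the labelling they induce on $w$. Count them block by block, moving away from the root. The loops of $w$ must lie in the respective sets $\Lambda_b$. Given this, the labelling is a colouring iff it is one on each block, by Lemma 12.

The result is the sum of (3) over all typings with root type $\tau_b$, multiplied by $\lambda_w=\prod_F\lambda_F$. This is $\lambda_wT(\pi_b)$. ∎

## 7. Proof of Lemma 19

**Step 1. The palette.** Let $G$ be the disjoint union of all connected typed structures with at most $2k$ elements. The old classes are the elements of $G$, each with its given type and its loops in $G$. Add $2N$ new classes for each pair $(\tau,\Lambda)$ with $\Lambda\subseteq\mathrm{lp}(\tau)$. Let $m^0$ be as in item 1.

**Step 2. The base plan.** For the moment, let $\omega(F,c)=1$ if $c$ is a homomorphism from $F$ to $G$, and let $\omega(F,c)=0$ otherwise. Then, for old $b$, the number $f(\hat T,b)$ counts the type-preserving homomorphisms from $\hat T$ to $G$ that send the root to $b$.

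Apply Lemma 4 to the typed rooted structures with at most $2k$ elements. It shows that for each $\tau$ the matrix $(f(\hat T,b))$, with $\hat T\in\mathcal T_\tau$ and with $b$ old of type $\tau$, has independent rows.

This property follows from the nonvanishing of a product of minors. The product is a nonzero polynomial in the values of $\omega$ on blocks that use only old classes. Since $\Omega$ is open and nonempty, the property also holds for some rational $\omega\in\Omega$.

Average this $\omega$ over all type-preserving permutations of the new classes, and call the result $\omega^0$. These permutations preserve $\Omega$, which is convex, so $\omega^0\in\Omega$. The values on blocks that use only old classes have not changed. Let $(m^0,p^0)$ be the plan of $(m^0,\omega^0)$. It is balanced and satisfies item 2.

In a nonzero term of (3), all elements other than the root have old classes. A branch has no loop at its root. So the symmetry of $\omega^0$ gives item 3.

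For every $\tau$ there is an old class of type $\tau$ with all the loops $\mathrm{lp}(\tau)$, and $\omega^0$ is positive. Hence $p^0$ is positive, and item 1 holds for small $\varepsilon$.

**Step 3. Nearby plans.** Let $(m,p)$ be a balanced plan close to $(m^0,p^0)$. Let $X_\tau$ be the space of rational vectors indexed by the classes of type $\tau$. For $\hat T\in\mathcal T_\tau$ with at most $k$ elements put
$$g_{\hat T}=\big(m_b\,\hat T(\pi_b)\big)_b\in X_\tau.$$
At the base plan these vectors are independent, by item 2. Complete them there to a basis of $X_\tau$, using unit vectors. With the same unit vectors, they form a basis for all plans close enough to the base plan.

Take one typed block $\hat F=(F,\theta)$ from each isomorphism type with at most $k$ elements. The values $\omega(F,c)$, for colourings $c$ that induce $\theta$, are the coefficients of a multilinear form $\omega_{\hat F}$ on $\prod_{x\in F}X_{\theta(x)}$.

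Consider $y\in F$ and a family $(\hat T_x)_{x\ne y}$ whose attachment to $\hat F$ gives a branch $\hat r$ with root $y$ and at most $k$ elements. Equation (4), for all $b$ together, says that
$$\omega_{\hat F}\big(\xi\text{ at }y;\ g_{\hat T_x}\text{ at each }x\ne y\big)=\sum_b\xi(b)\,p_b(\hat r)\qquad\text{for all }\xi\in X_{\theta(y)}.\tag{7}$$
It is enough to require this for $\xi$ in our basis. So the equations (7) prescribe the values of $\omega_{\hat F}$ on certain tuples of basis vectors.

These prescriptions are consistent. For a given $y$, each tuple is prescribed at most once. Suppose a tuple is prescribed for two elements $y\ne y'$. Then it has the form $(g_{\hat T_x})_{x\in F}$. Let $\hat w$ be $\hat F$ with all the $\hat T_x$ attached. Rooted at $y$, it consists of $\hat r$ and $\hat T_y$. It is therefore small, and the value prescribed by (7) is the moment $M(\hat w,y)$. Likewise, the other value is $M(\hat w,y')$. The two are equal because the plan is balanced.

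On all remaining tuples of basis vectors, let $\omega_{\hat F}$ agree with $\omega^0_{\hat F}$. Then average $\omega_{\hat F}$ over the automorphisms of $\hat F$. This preserves (7), since automorphisms permute these equations, and it makes $\omega$ a function of isomorphism types.

The resulting $\omega$ is rational. The form $\omega^0_{\hat F}$ is invariant under automorphisms and satisfies (7) at the base plan. Hence $\omega$ tends to $\omega^0$ as the plan tends to the base plan, and $\omega\in\Omega$ if $\varepsilon$ is small.

Finally, (4) and induction on the size of a branch show that $(m,\omega)$ has the profiles $(p_b,\Lambda_b)$. This proves item 4. ∎

## 8. Proof of Lemma 8 (⇒). Part 2.

It remains to prove Lemma 10. Apply Lemma 19 with $N=\max_\tau|\mathcal T_\tau|$, and let $M$ denote the moments of the base plan. For a typed structure $(w,\theta)$ with a small rooting, write $M(w,\theta)$ for the common moment of its small rootings.

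**Step 1. Exponents.** Every $\tau\in\Theta$ is contained in the type of an element of $q$. Since $z$ is orthogonal to the vectors (L), there is a rational vector $\zeta_\tau$, indexed by untyped branches, with
$$\langle\zeta_\tau,\vec u\rangle=z_u\qquad\text{for all }u\in U\cap\tau.\tag{8}$$
Lemma 10 for a positive multiple of $z$ implies it for $z$. So we may assume that all the $\zeta_\tau$ are integer vectors.

**Step 2. The first plan.** For each $\tau$, consider the pairs of similar $\tau$-profiles whose vectors differ from $p_\tau$ by less than $\varepsilon$ in each coordinate. Choose pairs whose differences $\mathrm{mon}(\pi)-\mathrm{mon}(\pi')$ form a basis of the span of all such differences. There are at most $N$ of them.

By Lemma 19(3), we can give these profiles to distinct new classes. Call the two classes of a pair *partners*. All other classes keep their base profiles. This defines $p$.

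Give every new class a small rational mass $\delta>0$. By Lemma 19(2), changing the old masses by $O(\delta)$ restores all the moments to $M$. For small $\delta$ we obtain a balanced plan $(m,p)$ with positive masses, within $\varepsilon$ of the base plan.

**Step 3. The moments we aim at.** Let $t>1$ be rational and close to $1$. Consider a connected $w$ that has a typing and a small rooting. By Lemma 12(3), $w\in W$. We choose rational numbers $M'(w,\theta)$ such that
$$\sum_\theta M'(w,\theta)=t^{z_w}\sum_\theta M(w,\theta),\tag{9}$$
and such that, for each small $T=(w,y)$ and each $\tau\ne\mathrm{tp}(w,y)$,
$$\sum_{\theta(y)=\tau}M'(w,\theta)=t^{\langle\zeta_\tau,\vec T\rangle}\sum_{\theta(y)=\tau}M(w,\theta).\tag{10}$$
By Lemma 13, the equations with nonempty sums have linearly independent left-hand sides. So there is a solution that tends to $M$ as $t\to1$. Averaging over the automorphisms of $w$, we may assume that $M'(w,\theta)$ depends only on the isomorphism type of $(w,\theta)$.

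*Equation (10) holds for every $\tau$ such that $T$ is $\tau$-spanned.* Only the case $\tau=\mathrm{tp}(w,y)$ needs an argument. In this case $T$ gives a vector (S), so $\vec T=\sum\alpha_u\vec u$ and $z_w=\sum\alpha_uz_u$, with $u$ ranging over $U(T)$. Every type $\tau'$ that a typing assigns to $y$ contains $U(T)$. By (8), $\langle\zeta_{\tau'},\vec T\rangle=z_w$ for all these types, including $\tau$. Subtracting from (9) the equations (10) for $\tau'\ne\tau$ gives the equation for $\tau$.

**Step 4. The second plan.** Define
$$p'_b(r,\theta)=t^{\zeta_{\tau_b}(r)}\,p_b(r,\theta).$$
For $\hat T\in\mathcal T_\tau$ with underlying untyped structure $T$, this multiplies $\hat T(\pi_b)$ by $t^{\langle\zeta_\tau,\vec T\rangle}$. Therefore a plan $(m',p')$ has the moments $M'$ iff, for every $\tau$,
$$\sum_{b:\,\tau_b=\tau}(m'_b-m_b)\,\mathrm{mon}(\pi_b)=d_\tau,\qquad\text{where }\ d_\tau(\hat T)=t^{-\langle\zeta_\tau,\vec T\rangle}M'(\hat T)-M(\hat T).$$

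By Step 3, $d_\tau\langle T\rangle=0$ for all $\tau$-spanned $T$. By Lemma 15, $d_\tau$ is a combination of the differences chosen in Step 2. Its coefficients tend to $0$ as $t\to1$.

So the required masses $m'$ are obtained from $m$ by moving small amounts between partners. The plan $(m',p')$ is balanced, since $M'$ does not depend on roots. For $t$ close to $1$, it has positive masses and is within $\varepsilon$ of the base plan.

**Step 5. The structures.** By Lemma 19(4), both plans come from rational blueprints with $\omega,\omega'\in\Omega$. Let $D,D'$ be given by Lemma 17.

A class without a partner has the same size in $D$ and $D'$. So does the union of two partners. Identify the two domains accordingly.

If $a\in D_b\cap D'_{b'}$, then $b'$ is $b$ or its partner, so $\pi_b$ and $\pi_{b'}$ are similar. For $u\in U$, equations (2) and (8) give
$$u(\pi'_{b'})=t^{z_u}u(\pi_{b'})=t^{z_u}u(\pi_b).$$
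(If $u\notin\tau_b$, all three numbers are zero.) This proves (A).

Let $w\in W$ with $|w|\le k$. Summing over the images of any chosen root gives
$$w(D)=n\lambda_w\sum_\theta M(w,\theta),\qquad w(D')=n\lambda_w\sum_\theta M'(w,\theta).$$
The first number is positive. Indeed, $w$ has a typing, $m$ and $p$ are positive, and each type has a class with all its loops. Now (9) gives (B).

Finally, by Lemma 17, a connected structure with at most $k$ elements that maps to $D$ or $D'$ has a typing. By Lemma 12(3) it maps to $q$, which is (C).

Lemma 10 is proved, and with it Lemma 8 (⇒). ∎

## Appendix A. Proof of Lemma 5

**Free variables of $q$.** Let these be $x_1,\dots,x_j$. Take fresh unary symbols $P_1,\dots,P_j$ and add the views $P_i(x)$, which are separated. Add the atoms $P_i(x_i)$ to each disjunct of $q$, and quantify all its variables.

The answer to the new query is a function of the answer to $q$ and of the $P_i$. Conversely, if $q(D)$ and $q(D')$ differ at $\bar a$, interpret $P_i$ as $\{a_i\}$ in both structures. So the new instance is equivalent to the old one, under either semantics.

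**Unions.** Let $q$ be boolean, with pairwise non-isomorphic disjuncts $q_i$ occurring $n_i>0$ times. We claim that $V_0\xrightarrow{bag}q$ iff $V_0\xrightarrow{bag}q_i$ for all $i$. The implication from right to left is clear, and holds under set semantics too.

Suppose $V_0\xrightarrow{bag}q$, and let the views agree on $D,D'$. They also agree on $D\times E$ and $D'\times E$, for every $E$. Hence
$$\sum_in_i\big(q_i(D)-q_i(D')\big)\,q_i(E)=0\qquad\text{for all }E.$$
Lemma 4, applied to all structures up to a suitable size, shows that the functions $q_i(\cdot)$ are linearly independent. So $q_i(D)=q_i(D')$ for all $i$.

**Nullary atoms.** Let $q$ be a boolean CQ, let $V=\{v\in V_0:v\to q\}$, and let ${}^\circ$ denote the deletion of nullary atoms. We claim that $V_0\xrightarrow{bag}q$ iff each nullary atom of $q$ occurs in a view from $V$ and $V^\circ\xrightarrow{bag}q^\circ$.

Suppose both conditions hold, the views agree on $D,D'$, and $q(D)>0$. All views from $V$ are nonempty on $D$, and hence on $D'$. So the nullary atoms of $q$ hold in both structures, the views $V^\circ$ agree, and so does $q$. This argument also works under set semantics.

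If some nullary atom of $q$ occurs in no view from $V$, then $q$ and $q$ without this atom form a counterexample. If $D,D'$ is a counterexample for $V^\circ$ and $q^\circ$, take $D\times q^\circ$ and $D'\times q^\circ$, and add to both the nullary atoms of $q$. These structures map to $q$, so the views outside $V$ are empty on them, and they form a counterexample for $V_0$ and $q$.

An empty $q^\circ$ is trivially determined.

All three reductions preserve membership in NP. In the last one, a certificate may use any subset of $V$, supplied with homomorphisms to $q$, because adding views never destroys determinacy. ∎

## Appendix B. Proofs of Lemma 8 (⇐) and of Theorem 2

### B.1 Proof of Lemma 8 (⇐)

Let $\llbracket q\rrbracket\in K$, and let the views agree on $D,D'$. By symmetry we may assume that $q(D)>0$. Then $w(D)>0$ for all $w\in W$, and every $v\in V$ is nonempty on $D$. Put $\rho_w=w(D')/w(D)$.

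The answer to $v\in V$ is the tensor product of the answers to its components. It is nonzero and is the same on $D$ and $D'$. So for each $u\in U$ there is a unique $\rho_u>0$ with $u(D',\cdot)=\rho_uu(D,\cdot)$. Moreover, the numbers $\rho$ of the components of $v$ have product $1$.

Consider a vector (L) arising from $T$. Choose $a$ with $T(D,a)>0$. All $u\in U(T)$ are positive at $a$ in both structures. By (1),
$$\prod_u u(D,a)^{\alpha_u}=1=\prod_uu(D',a)^{\alpha_u},$$
so $\prod\rho_u^{\alpha_u}=1$.

Consider a vector (S) arising from $T=(w,y)$, and any element $a$. If some $u\in U(T)$ vanishes at $a$, it does so in both structures, and then so does $T$. Otherwise the loops of $T$ hold at $a$ in both structures, and (1) gives $T(\cdot,a)=\prod u(\cdot,a)^{\alpha_u}$ in both. Summing over $a$, we get $\rho_w=\prod\rho_u^{\alpha_u}>0$.

Thus $\rho$ is positive on every coordinate that occurs in a generator of $K$, and $\log\rho$ is orthogonal to every generator. The same is then true of $\llbracket q\rrbracket$, which means that $q(D')=q(D)$. ∎

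### B.2 Proof of Theorem 2

By Lemmas 5 and 8 we may assume that $\llbracket q\rrbracket\in K$. Let the views agree on $D,D'$ as sets, and let $q\to D$. Every view from $V$ is nonempty on both structures. So its boolean components map to $D'$, and each $u\in U$ holds at the same elements of $D$ and $D'$.

Let $w$ be a component of $q$. The coordinate $e_w$ occurs in some generator of $K$. If this generator is $\llbracket v\rrbracket$, then $w\to D'$.

Otherwise the generator is a vector (S) arising from some $T=(w,y)$. Choose $a$ with $T(D,a)>0$. All $u\in U(T)$ hold at $a$ in $D$, and hence in $D'$. Every root loop and every branch of $T$ occurs in one of them, so $T(D',a)>0$.

Thus $q\to D'$. The converse follows by symmetry. ∎

## Appendix C. The complexity bounds in Theorem 1

**Membership in NP.** The set $W$ can be exponentially large, but only polynomially many of its members are needed.

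Suppose that $w\in W$ is not a boolean component of $q$ or of a view from $V$, and that only one of its elements $y$ gives vectors (S). In a linear combination equal to $\llbracket q\rrbracket$, the coefficients of these vectors sum to zero. So their total has the form $\sum\alpha_ue_u$, with $u\in U(w,y)$ and $\sum\alpha_u\vec u=0$. Since $w\to q$, this is a vector (L). Such a $w$ can therefore be ignored.

Now suppose that two different elements $y,y'$ of $w$ give vectors (S). Let $r$ be the branch of $(w,y)$ containing $y'$, and let $r'$ be the branch of $(w,y')$ containing $y$. Both are branches of members of $U$.

Everything in $w$ outside $r$ lies in $r'$. More precisely, re-root $r'$ at $y$. Then $w$ consists of $r$, the root loops of the re-rooted structure, and those of its branches that do not contain $y'$. So $w$ is determined by $r$, $r'$ and an element of $r'$, which leaves polynomially many possibilities.

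For each of the polynomially many relevant $T$, the admissible coefficients $\alpha$ are the solutions of a linear system with small integer entries. By Cramer's rule, if $\llbracket q\rrbracket\in K$, then $\llbracket q\rrbracket$ is a combination of polynomially many generators, with all numbers of polynomial length.

A certificate lists these generators and their coefficients. It includes the homomorphisms $v\to q$, $w\to q$ and $u\to T$ that it relies on, and the isomorphisms by which it identifies components and branches. The verifier checks these maps and the linear identities. It also checks that, for each vector (S), the listed $u$ contain all the root loops of $T$.

The verifier never has to check that a map does not exist. Further homomorphisms only enlarge $V$ and $U(T)$. Further isomorphisms only merge coordinates, which preserves linear identities. So every accepted certificate is correct.

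**Hardness.** View graphs as symmetric binary relations. Given a nonempty graph $H$ without isolated vertices, let $q$ be the triangle $K_3$. Let the views be $H$ and the disjoint union $H+K_3$, both boolean.

Suppose $H$ is 3-colourable. If $H(D)=0$, then $q(D)=0$. Otherwise $q(D)$ is the quotient of the two views. So $q$ is determined.

If $H$ is not 3-colourable, both views vanish on $K_3$ and on the edgeless graph, and $q$ distinguishes these two structures. ∎

## Appendix D. Proofs of the lemmas about types

### D.1 Proof of Lemma 12

Item 1 follows directly from the definition, and so does the implication from left to right in item 2.

For the other implication, take disjoint tame structures $G_1,G_2$ witnessing the two typings. The images of the shared element have the same type. Identify them to a single element $a$, obtaining a structure $G$. We show that no type changes, so that $G$ is tame and witnesses the typing of $S$.

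Consider the image in $G$ of a rooted structure with at most $k$ elements, with its root in $G_1$. The part of this image inside $G_2$, if nonempty, is connected, contains $a$, and has at most $k$ elements. Rooted at $a$, it belongs to $\mathrm{tp}(G_2,a)=\mathrm{tp}(G_1,a)$. So it can be mapped into $G_1$ with $a$ fixed. Hence the elements of $G_1$ keep their types, and by symmetry so do those of $G_2$.

The first statement of item 3 follows from the definition of a type. For the second, let $\theta$ be a typing of $w$. The root loops and the branches of $(w,y)$ all belong to $\theta(y)$, which is contained in $\mathrm{tp}(q,y^*)$ for some $y^*$. Their homomorphisms to $q$ combine into a homomorphism $w\to q$. ∎

### D.2 Proof of Lemma 13

Homomorphisms can only enlarge types. So $w$ is tame, $\theta_0$ is a typing, and $\theta_0(y)\subseteq\theta(y)$.

Suppose that
$$g_*+\sum_yg_y(\theta(y))=0\qquad\text{for all typings }\theta,$$
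where $g_*$ is a constant and $g_y(\theta_0(y))=0$ for all $y$. Taking $\theta=\theta_0$ gives $g_*=0$. We must show that each $g_y$ vanishes on all types that typings assign to $y$.

Assume it does not. Then there are a tame $G_0$, an element $y_0$ of $w$, and a homomorphism $w\to G_0$ sending $y_0$ to some $a_0$, such that $g_{y_0}(\mathrm{tp}(G_0,a_0))\ne0$.

Given $G_i$, $y_i$ and $a_i$ with these properties, form $G_{i+1}$ by attaching a fresh copy of $w$ to $G_i$, identifying its element $y_i$ with $a_i$. The structure $G_{i+1}$ retracts onto $G_i$. So it is tame, and the type of $a_i$ is unchanged.

Apply the assumed identity to the typing given by the fresh copy. Its $y_i$-term is nonzero, so there is $y_{i+1}\ne y_i$ whose copy $a_{i+1}$ satisfies $g_{y_{i+1}}(\mathrm{tp}(G_{i+1},a_{i+1}))\ne0$.

Every path from $a_{i+1}$ to $G_0$ passes through $a_i$. Hence $a_k$ is at distance at least $k$ from $G_0$, and its type in $G_k$ depends only on the union of the $k$ fresh copies. This union contains a copy of $w$ in which $a_k$ is $y_k$, and it maps onto $w$, sending $a_k$ to $y_k$. Therefore $\mathrm{tp}(G_k,a_k)=\theta_0(y_k)$. But $g_{y_k}$ vanishes on this type, a contradiction. ∎
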